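# Optimal error exponents for selecting the degree in the growth curve model under a large-(q, n) framework

Claude

*Autonomous unpublished manuscript*

**Abstract**

Enomoto, Sakurai and Fujikoshi gave conditions under which AIC and its modification MAIC consistently select the degree of a normal growth curve model when the number $q$ of groups grows with the sample size $n$. We determine the best exponential rate for the worst-case probability of a wrong selection. Suppose that $q/n\to d\in(0,1)$, that the number $k$ of candidates is fixed, and that the highest true term has noncentrality at least $n\delta$ for a given $\delta>0$. When the dimension $p$ is $o(n)$, we prove an explicit lower bound for all rules and attain its rate with Roy's largest root. For fixed $p$ and $k\ge3$, no log-likelihood criterion with an asymptotically nonrandom penalty, such as AIC or MAIC, attains this rate. As $\delta\to0$, these criteria reach at most the fraction $4/(k-1+\sqrt{k-1})^2$ of the optimal exponent. We also find the optimal exponent when $p/n\to c\in(0,1)$, including the case $c+d>1$, where the maximum likelihood estimator does not exist. It is attained by a ridge version of the likelihood ratio.

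*AMS 2020 subject classification:* primary 62H15; secondary 62C20, 60F10

*Key Words and Phrases:* AIC, Error exponent, Growth curve model, Large-(q, n) framework, Largest root, Minimax lower bound.

## 1 Introduction

Consider the growth curve model of Potthoff and Roy [14],

$$\mathbf Y=\mathbf A\boldsymbol\Theta\mathbf X+\boldsymbol{\mathcal E}.\tag{1.1}$$

Here $\mathbf Y$ is $n\times p$, $\mathbf A$ is a known $n\times q$ matrix of rank $q$, and $\mathbf X$ is a known $k\times p$ matrix of rank $k$. The rows of $\boldsymbol{\mathcal E}$ are independent $N_p(\mathbf 0,\boldsymbol\Sigma)$, and both $\boldsymbol\Theta$ and $\boldsymbol\Sigma>0$ are unknown.

The candidate $M_j$, $1\le j\le k$, uses only the matrix $\mathbf X_j$ of the first $j$ rows of $\mathbf X$. For polynomial curves this means degree at most $j-1$. Let $j_0$ be the least $j$ for which $M_j$ is true. If $j_0\ge2$, the strength of the highest true term is

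$$\lambda=\min_{\boldsymbol\Xi}\operatorname{tr}\{\mathbf A(\boldsymbol\Theta\mathbf X-\boldsymbol\Xi\mathbf X_{j_0-1})\boldsymbol\Sigma^{-1}(\boldsymbol\Theta\mathbf X-\boldsymbol\Xi\mathbf X_{j_0-1})'\mathbf A'\}.\tag{1.2}$$

This is the trace of the noncentrality matrix $\boldsymbol\Omega_{j_0-1}$ of Enomoto, Sakurai and Fujikoshi [6].

Those authors let $q/n\to d$ and $\boldsymbol\Omega_j/n\to\boldsymbol\Delta_j^*$, with $p$ fixed. They proved that AIC is consistent if $d$ is below a constant near $0.797$ and

$$\log|\mathbf I+\boldsymbol\Delta_j^*|>(j_0-j)\{2d+\log(1-d)\}\qquad(j<j_0).$$

They obtained a similar theorem for a bias-corrected criterion, MAIC, and proposed the case $p/n\to c$ for further study. Their later paper [7] treats a family of likelihood criteria and $C_p$. These theorems do not say how fast the error probability tends to zero, or whether another rule is faster.

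The aim of this paper is to find the fastest rate. For a possibly randomized rule $\hat j$, put

$$R_n(\hat j)=\sup\mathbb P(\hat j\ne j_0),\qquad R_n^*=\inf_{\hat j}R_n(\hat j),$$

where the supremum is over all $(\boldsymbol\Theta,\boldsymbol\Sigma)$ with $j_0=1$ or $\lambda\ge n\delta$. A sequence $P_n$ has *exponent* $\alpha$ if $-(2/n)\log P_n\to\alpha$. "Exponent at least" and "exponent at most" refer to the lower and upper limits. We assume throughout that

$$k\ge2\text{ and }\delta>0\text{ are fixed},\qquad n\to\infty,\qquad q/n\to d\in(0,1).\tag{1.3}$$

Our results are as follows.

1. If $p=o(n)$, then $R_n^*$ has an explicit exponent, which a largest root rule attains (Section 3).
2. For fixed $p$ and $k\ge3$, AIC, MAIC and all other criteria of the form (4.1) have smaller exponents. For fixed $p\ge3$, step-down likelihood ratio testing can attain the optimum exactly when $\delta$ is at most an explicit constant (Section 4).
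3. If $p/n\to c\in(0,1)$, the exponent of $R_n^*$ is given by a variational formula, and a ridge rule attains it (Section 5).

For models of fixed dimension, error exponents of selection rules were studied by Chambaz [4] and by Li, Liu and Ying [13]. Our models have a number of parameters at least proportional to $n$. Hsieh [10] showed, in fixed dimensions, that the likelihood ratio test of a multivariate linear hypothesis is Bahadur optimal and that the largest root test of Roy [15] is not. The largest root succeeds here because $\boldsymbol\Omega_{j_0-1}$ always has rank one. Bianchi et al. [2] computed error exponents of a largest eigenvalue test for a rank-one covariance alternative.

Several ideas below are classical. Brown [3] observed that one may have to discard restrictions on the alternative to obtain optimal exponents, as our largest root rule does. Step-down selection of a degree is due to Anderson [1]. Section 5 uses the exponential tilting of Chernoff [5], and for a positive ridge parameter its statistic is a point-optimal invariant statistic of the kind studied by King [11].

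## 2 Preliminaries

In this section we reduce the model to a sequence of regressions and evaluate the tails of the noncentral beta distribution.

Let $\mathcal R[\cdot]$ denote a column space and let $\mathbf P$ be the projection on $\mathcal R[\mathbf A]$. Choose a nonsingular $\boldsymbol\Gamma$ with $\mathbf X\boldsymbol\Gamma=(\mathbf I_k,\mathbf O)$, and write

$$\mathbf Y\boldsymbol\Gamma=(\mathbf y_1,\dots,\mathbf y_p),\qquad \mathbf Z_j=(\mathbf y_{j+1},\dots,\mathbf y_p).$$

The covariance matrix remains arbitrary, and $M_j$ says that $\mathbb E\mathbf Z_j=\mathbf O$. Normal regression gives

$$\mathbf y_j=\boldsymbol\mu_j+\mathbf Z_j\boldsymbol\beta_j+\sigma_j\mathbf e_j,\qquad\boldsymbol\mu_j\in\mathcal R[\mathbf A],\tag{2.1}$$

where $\mathbf e_j\sim N_n(\mathbf 0,\mathbf I)$ is independent of $\mathbf Z_j$.

Write $B(N,\lambda)=\chi_q^2(\lambda)/\{\chi_q^2(\lambda)+\chi^2_{N-q}\}$, with independent chi-square variables. This variable is stochastically increasing in $\lambda$. Let $\hat{\boldsymbol\Sigma}_j$ be the maximum likelihood estimator under $M_j$.

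**Lemma 2.1.** *(i) For $j\ge j_0$, $\mathcal R[\mathbf Z_j]$ is a uniformly distributed subspace. For $j>j_0$, $\boldsymbol\mu_j=\mathbf 0$. If $j_0\ge2$, then $\lambda=\|\boldsymbol\mu_{j_0}\|^2/\sigma_{j_0}^2$.*

*(ii) Let $n-q\ge p$ and $U_j=1-|\hat{\boldsymbol\Sigma}_j|/|\hat{\boldsymbol\Sigma}_{j-1}|$. Then $U_j$ is a function of $\mathbf Z_{j-1}$. Given $\mathbf Z_j$, it is distributed as $B(n-p+j,\lambda_j)$, where $\lambda_j$ is the squared distance from $\boldsymbol\mu_j/\sigma_j$ to $\mathcal R[\mathbf Z_j]$.*

*Proof.* For $j\ge j_0$ the matrix $\mathbf Z_j$ has mean zero. Its law is therefore invariant under rotations of $\mathbb R^n$, and $\boldsymbol\mu_j=\mathbb E\mathbf y_j$. In the new coordinates, the minimization in (1.2) leaves the squared Mahalanobis norm of $\mathbb E\mathbf Z_{j_0-1}=(\boldsymbol\mu_{j_0},\mathbf O)$. The first diagonal element of the corresponding inverse covariance matrix is $\sigma_{j_0}^{-2}$. This proves (i).

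In the present notation, Lemma 2.1 of [6] states that

$$|n\hat{\boldsymbol\Sigma}_j|=|\mathbf Y'(\mathbf I-\mathbf P)\mathbf Y|\,\frac{|\mathbf Z_j'\mathbf Z_j|}{|\mathbf Z_j'(\mathbf I-\mathbf P)\mathbf Z_j|}.$$

Thus $1-U_j$ is the residual sum of squares of $\mathbf y_j$ on $(\mathbf A,\mathbf Z_j)$ divided by that on $\mathbf Z_j$. Now (ii) follows from (2.1). □

For $y\ge0$ let $h(y)$ be the nonnegative root of $h(d+h)=y(1+h)$. It is increasing in $y$. For $0<x<1$ and $s\ge0$ define

$$\psi(h)=h+\log(1+h)-d\log(1+h/d),\qquad x_s=\frac{d+s}{1+s},$$

$$I_0(x)=d\log\frac dx+(1-d)\log\frac{1-d}{1-x},\qquad I_s(x)=I_0(x)+s-\psi(h(sx)).$$

**Lemma 2.2.** *The function $I_s$ vanishes at $x_s$, decreases strictly on $(0,x_s]$, and increases strictly on $[x_s,1)$. For $s>0$,*

$$\partial I_s(x)/\partial s=1-h(sx)/s.\tag{2.2}$$

*Let $N/n\to1$ and $\lambda/n\to s$. Then $\mathbb P\{B(N,\lambda)\le x\}$ has exponent $I_s(x)$ for $x\le x_s$, and $\mathbb P\{B(N,\lambda)>x\}$ has exponent $I_s(x)$ for $x\ge x_s$.*

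*Proof.* The derivative of $\psi(h(y))$ is $h(y)/y$. This gives (2.2) and, with $h=h(sx)$ and $s>0$,

$$I_s'(x)=\frac{1-d}{1-x}-\frac{d+h}{x}=\frac{(d+h)(h-s)}{sx(1-x)}.$$

We have $h=s$ exactly at $x=x_s$, and substitution gives $I_s(x_s)=0$. The case $s=0$ is immediate.

The density of $B(N,\lambda)$ is the central beta density multiplied by

$$e^{-\lambda/2}\sum_{l\ge0}\frac{(N/2)_l}{(q/2)_l}\frac{(\lambda x/2)^l}{l!}.$$

The ratio of consecutive terms is $(N+2l)\lambda x/\{(q+2l)(2l+2)\}$. It decreases in $l$ and is below $1/2$ once $l/n$ exceeds a constant. Hence the sum is within a factor $O(n)$ of its largest term, which has $l=nh(sx)/2+o(n)$.

By Stirling's formula the density is $\exp\{-nI_s(x)/2+o(n)\}$, locally uniformly on $(0,1)$. Small neighbourhoods of $0$ and $1$ are negligible, since the multiplier is at most $e^{O(n)}$ and the central tail exponents tend to infinity there. Integration completes the proof. □

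## 3 Optimality of the largest root rule

In this section we find the exponent of $R_n^*$ when $p=o(n)$. By Lemma 2.2 the functions $I_0$ and $I_\delta$ agree at exactly one point $x_*\in(d,x_\delta)$. This point and the common value are given by

$$\psi(h_*)=\delta,\qquad x_*=\frac{h_*(d+h_*)}{\delta(1+h_*)},\qquad E(d,\delta)=I_0(x_*)>0.\tag{3.1}$$

For $j<k$ let

$$L_j=\max\{\mathbf z'\mathbf P\mathbf z/\mathbf z'\mathbf z:\ \mathbf 0\ne\mathbf z\in\mathcal R[\mathbf Z_j]\},$$

the largest eigenvalue of $(\mathbf Z_j'\mathbf Z_j)^{-1}\mathbf Z_j'\mathbf P\mathbf Z_j$. Define $\hat j_x$ as the least $j<k$ with $L_j\le x$, and as $k$ if there is none.

**Theorem 3.1.** *Assume (1.3) and $p/n\to0$.*

*(i) Both $R_n^*$ and $R_n(\hat j_{x_*})$ have exponent $E(d,\delta)$.*

*(ii) Let $d<x<1$. Then $\sup\mathbb P(\hat j_x>j_0)$, taken over all parameters, has exponent at least $I_0(x)$. For every $s$ with $x_s>x$, $\sup_{\lambda\ge ns}\mathbb P(\hat j_x<j_0)$ has exponent $I_s(x)$. For any rule with the first property, the second exponent is at most $I_s(x)$.*

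By (ii), once an overestimation exponent is prescribed, a single rule is optimal for all these signal strengths.

*Proof.* The sequence $L_j$ is nonincreasing, so $\hat j_x<j_0$ implies $L_{j_0-1}\le x$. The space $\mathcal R[\mathbf Z_{j_0-1}]$ contains the vector

$$\mathbf y_{j_0}-\mathbf Z_{j_0}\boldsymbol\beta_{j_0}=\boldsymbol\mu_{j_0}+\sigma_{j_0}\mathbf e_{j_0}.$$

Using this vector in the definition of $L_{j_0-1}$, we get

$$\mathbb P(\hat j_x<j_0)\le\mathbb P\{B(n,\lambda)\le x\}.\tag{3.2}$$

Next, $\hat j_x>j_0$ implies $L_{j_0}>x$. By Lemma 2.1, $L_{j_0}$ is distributed as the largest eigenvalue of $\mathbf Q'\mathbf P\mathbf Q$, where $\mathbf Q$ is a uniform orthonormal frame with $p-j_0$ columns. For $0<\eta<1$, take an $\eta$-net of the unit sphere with at most $(3/\eta)^p$ points. Some point $\mathbf v$ of the net has squared inner product at least $1-\eta^2$ with a leading unit eigenvector. The matrix is nonnegative definite, and each $\mathbf v'\mathbf Q'\mathbf P\mathbf Q\mathbf v$ is distributed as $B(n,0)$. Therefore

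$$\mathbb P(\hat j_x>j_0)\le(3/\eta)^p\,\mathbb P\{B(n,0)>(1-\eta^2)x\}.\tag{3.3}$$

Applying Lemma 2.2 and letting $\eta\to0$ proves all the upper bounds on error probabilities.

For the lower bounds, let the columns other than $\mathbf y_2$ be standard normal and independent of $\mathbf y_2\sim N_n(\boldsymbol\mu,\sigma^2\mathbf I)$, where $\boldsymbol\mu\in\mathcal R[\mathbf A]$. The event $\{\hat j\ge2\}$ defines a randomized test of $\boldsymbol\mu=\mathbf 0$ based on $\mathbf y_2$.

Among tests of no greater size, the $F$ test maximizes the minimum power on $\{\|\boldsymbol\mu\|^2/\sigma^2\ge ns\}$; see [12, Sections 7.1 and 8.5]. Hence, for every $x'\in(0,1)$, every rule satisfies at least one of

$$\sup_{j_0=1}\mathbb P(\hat j>1)>\mathbb P\{B(n,0)>x'\},\qquad \sup_{j_0=2,\ \lambda\ge ns}\mathbb P(\hat j=1)\ge\mathbb P\{B(n,ns)\le x'\}.$$

For (i), take $x'=x_*$ and $s=\delta$. For (ii), take $d<x'<x$. The first inequality then fails for large $n$, so the second holds, and we let $x'\uparrow x$. □

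## 4 Suboptimality of AIC and its modifications

In this section $p$ is fixed. We first consider rules that minimize

$$\mathrm{IC}_j=n\log|\hat{\boldsymbol\Sigma}_j|+\pi_j,\qquad \frac{\pi_j-\pi_{j-1}}n\to\tau_j\in[0,\infty].\tag{4.1}$$

The convergence is required to be uniform in the data. The constants $\tau_j$ may be chosen with knowledge of $d$ and $\delta$.

AIC has $\tau_j=2d$. The random terms in the MAIC penalty [6, (4.23)] are bounded, since they are formed from traces of matrices with eigenvalues in $[0,1]$. That penalty equals $2nqj/(n-q)+O(1)$, so MAIC has $\tau_j=2d/(1-d)$.

**Theorem 4.1.** *Assume (1.3), $p$ fixed, and $m=k-1\ge2$. Let $\bar E_k(d,\delta)$ be the supremum of $\limsup\{-(2/n)\log R_n(\hat j)\}$ over the criteria (4.1). Then $\bar E_k(d,\delta)<E(d,\delta)$. Moreover,*

$$\bar E_k(d,\delta)\le I_0\bigl(1-(1-d)(1+\delta)^{-1/m}\bigr),\tag{4.2}$$

$$\limsup_{\delta\to0}\frac{\bar E_k(d,\delta)}{E(d,\delta)}\le\frac4{(m+\sqrt m)^2}.\tag{4.3}$$

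*Proof.* Put $V_j=-\log(1-U_j)$ and $J_s(t)=I_s(1-e^{-t})$. The zero of $J_s$ is $t_s=\log\{(1+s)/(1-d)\}$. Put also $t_*=-\log(1-x_*)$.

Suppose that a criterion has upper limit $\alpha>0$, and define $t>t_0$ by $J_0(t)=\alpha$. When $j_0=j-1$, the criterion errs if $nV_j>\pi_j-\pi_{j-1}$. By Lemmas 2.1 and 2.2 this forces $\tau_j\ge t$ for every $j\ge2$.

Now let the columns $\mathbf y_j$ be independent, let only $\mathbf y_k$ have a nonzero mean, and let $\lambda=n\delta$. By Lemma 2.1, $U_2,\dots,U_k$ are independent. All but $U_k$ are central, and $U_k$ is stochastically at most $B(n-p+k,n\delta)$.

Suppose that

$$0<a\le t_\delta,\qquad0<b\le t_0,\qquad a+(m-1)b<mt.$$

If $V_k\le a$ and $V_2,\dots,V_{k-1}\le b$, then $\mathrm{IC}_1<\mathrm{IC}_k$ for large $n$. Consequently,

$$\alpha\le J_\delta(a)+(m-1)J_0(b).\tag{4.4}$$

Since $m\ge2$ and $t_0<t_*$, we can fix $a\in(t_*,t_\delta)$ and $t'\in(t_0,t_*)$ with $a+(m-1)t_0<mt'$. Either $t\le t'$, or (4.4) applies with $b=t_0$. In both cases

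$$\alpha\le\max\{J_0(t'),J_\delta(a)\}<E(d,\delta).$$

This bound does not depend on the criterion, which proves the first assertion.

Put $v=t-t_0$ and $\ell=\log(1+\delta)$. If $v>\ell/m$, then (4.4) with $(a,b)=(t_\delta,t_0)$ gives $\alpha\le0$. Thus $v\le\ell/m$, which is (4.2).

Finally, $J_s(t)$ is smooth in $(s,t)$ near $(0,t_0)$, and $J_s(t_s)=J_s'(t_s)=0$. Hence

$$J_s(t)=\frac{1-d}{2d}(t-t_s)^2\{1+o(1)\}\qquad\text{as }(s,t)\to(0,t_0).$$

It follows that $t_*-t_0\sim\ell/2$ as $\delta\to0$. Apply (4.4) with $a=t_\delta-u$ and $b=t_0-u$, and let $u\downarrow\ell/m-v$. Uniformly over the criteria, we obtain

$$v^2\le m(\ell/m-v)^2\{1+o(1)\}.$$

Thus $v\le\{1+o(1)\}\ell/(m+\sqrt m)$, and (4.3) follows. □

The loss in Theorem 4.1 comes from adding up several penalties. A *step-down likelihood ratio rule* avoids this. It selects the largest $j\ge2$ with $U_j>x^{(j)}$, or $1$ if there is none, for constants $x^{(j)}\in(0,1)$. Such rules are optimal only up to a critical signal strength.

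**Theorem 4.2.** *Assume (1.3) and fixed $p\ge3$. Let $\bar\delta(d)>1$ be the root of*

$$\log\bar\delta-d\log\{1+(\bar\delta-1)/d\}=1.$$

*Some step-down likelihood ratio rule has worst-case error exponent $E(d,\delta)$ if and only if $\delta\le\bar\delta(d)$.*

*Proof.* Let $j_0\ge2$, $r=p-j_0\ge1$ and $\lambda=n\delta$. By Lemma 2.1 the conditional noncentrality of $U_{j_0}$ is $n\delta\xi$, where $\xi\sim\mathrm{Beta}((n-r)/2,r/2)$. For $0<s\le\delta$, the probability $\mathbb P(\xi\le s/\delta)$ has exponent $\log(\delta/s)$.

Define $s_*$ by $x_{s_*}=x_*$. Partition $[s_*,\delta]$ into short intervals and use Lemma 2.2 together with monotonicity in the noncentrality. This shows that $\mathbb P(U_{j_0}\le x_*)$ has exponent

$$\tilde E=\min_{s_*\le s\le\delta}\{\log(\delta/s)+I_s(x_*)\}\le E(d,\delta).\tag{4.5}$$

An optimal rule must have $x^{(2)}\ge x_*$, by the case $j_0=1$. The case $j_0=2$ then requires $\tilde E=E(d,\delta)$. Conversely, if this equality holds, a union bound shows that the choice $x^{(j)}\equiv x_*$ is optimal. A larger $\lambda$ only decreases $\mathbb P(U_{j_0}\le x_*)$, and the case $r=0$ is covered by Lemma 2.2.

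By (2.2), the function in (4.5) has derivative $(s-h-1)/s$, where $h=h(sx_*)$. For $s\ge s_*$,

$$s-h=h\left\{\frac{d+h}{(1+h)x_*}-1\right\}$$

is a product of nonnegative increasing functions. The minimum is therefore attained at $s=\delta$ exactly when $\delta-h_*\le1$, that is, when $\psi(h_*)-h_*\le1$. The function $\psi(h)-h$ increases from $0$ to $\infty$ and equals $1$ at $h=\bar\delta-1$. Since $\psi(\bar\delta-1)=\bar\delta$, the condition is $\delta\le\bar\delta$. □

## 5 Optimal exponent under a high-dimensional framework

In this section we assume (1.3) and $p/n\to c\in(0,1)$. The factor $(3/\eta)^p$ in (3.3) is no longer negligible, and we use a different rule. The letter $C$ denotes constants depending only on $c,d,\delta,k$, and $n$ is taken large.

Fix $2\le j\le k$ and put $N=n-p+j$. Let the columns of the $n\times N$ matrix $\mathbf Q$ be an orthonormal basis of $\mathcal R[\mathbf Z_j]^\perp$. Put

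$$\mathbf w=\mathbf Q'\mathbf y_j,\qquad\mathbf M=\mathbf Q'\mathbf A(\mathbf A'\mathbf A)^{-1/2}.$$

Given $\mathbf Z_j$, we have $\mathbf w/\sigma_j\sim N_N(\mathbf M\boldsymbol\theta,\mathbf I)$, where $\boldsymbol\theta=\mathbf 0$ if $j>j_0$ and $\|\boldsymbol\theta\|^2=\lambda$ if $j=j_0$.

Let $1\ge\ell_1\ge\dots\ge\ell_q\ge0$ be the eigenvalues of $\mathbf M'\mathbf M$. For $\kappa>-\ell_q$ define

$$\mathbf H=\mathbf M'\mathbf M+\kappa\mathbf I,\qquad\mathbf K=\mathbf I-\mathbf M\mathbf H^{-1}\mathbf M',\qquad T=\frac{\mathbf w'\mathbf K\mathbf w}{\mathbf w'\mathbf w}.$$

For $\kappa=0$, $T$ is the likelihood ratio statistic $1-U_j$. Define a threshold $a=a(\kappa)>0$ by

$$a^N=e^{n\kappa\delta}(en\delta/q)^{-q}|\mathbf H|^{-1}.\tag{5.1}$$

On the set $\{0\le\gamma\le1,\ \kappa+\gamma\ell_q>0\}$ put

$$g_n(\kappa,\gamma)=\frac1n\sum_{i=1}^q\log(\kappa+\gamma\ell_i),$$

$$D_n(\kappa,\gamma)=g_n(\kappa,\gamma)-g_n(\kappa,1)-\frac Nn\log\{\gamma+(1-\gamma)a\}.$$

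On this set $\mathbf G=\gamma\mathbf I+(1-\gamma)\mathbf K$ is positive definite. With $v=\{\gamma+(1-\gamma)a\}/a$, we have

$$nD_n=\log|\mathbf G|-N\log(va).\tag{5.2}$$

**Lemma 5.1.** *Almost surely $D_n$ attains a positive maximum $D_n^*$. At any maximizer, $0<\gamma<1$, $|\kappa|\le C$ and $1/C\le a<1$. Moreover,*

$$v\operatorname{tr}\mathbf G^{-1}=\frac Na,\qquad v\operatorname{tr}\mathbf G^{-1}\mathbf K=N,\qquad v\operatorname{tr}(\mathbf G^{-1}\mathbf M\mathbf H^{-2}\mathbf M')+\operatorname{tr}\mathbf H^{-1}=n\delta.\tag{5.3}$$

*Proof.* At $\kappa=q/(n\delta)$ we have $a^N=|\mathbf K|$. For $0<\gamma<1$ the map $u\mapsto\log\{\gamma+(1-\gamma)e^u\}$ is strictly convex. Hence $D_n>0$ there unless $\mathbf M\mathbf M'$ is a scalar matrix, which has probability zero.

Wherever $D_n>0$ we have $a<1$, because $g_n(\kappa,\gamma)\le g_n(\kappa,1)$. Using $\gamma+(1-\gamma)a\ge a$, we then get

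$$0<D_n\le g_n(\kappa,\gamma)-\kappa\delta+\frac qn\log\frac{en\delta}q.\tag{5.4}$$

This gives $-1<\kappa\le C$, and (5.1) then gives $a\ge1/C$. For fixed $n$, (5.4) also keeps $\kappa+\gamma\ell_q$ away from zero. Its right side is nonpositive at $\gamma=0$, and $D_n=0$ at $\gamma=1$. The maximum is therefore attained in the interior.

Differentiating (5.2) in $\gamma$ gives $v\operatorname{tr}\mathbf G^{-1}(\mathbf I-\mathbf K)=N/a-N$. Together with $\operatorname{tr}\mathbf G^{-1}\mathbf G=N$, this yields the first two identities. Differentiating in $\kappa$ gives the third, since $Na'/a=n\delta-\operatorname{tr}\mathbf H^{-1}$. □

For each $j$ take the lexicographically smallest maximizer $(\kappa,\gamma)$. The *ridge rule* $\hat j_R$ selects the largest $j\ge2$ for which $T\le a$, or $1$ if there is none.

To state its exponent, put $u_\pm=\{\sqrt{(1-c)(1-d)}\pm\sqrt{cd}\}^2$. Let $\nu$ be Wachter's measure [16], normalized to total mass $d$. It has mass $(c+d-1)_+$ at $0$, mass $(d-c)_+$ at $1$, and density

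$$\frac{\sqrt{(u_+-u)(u-u_-)}}{2\pi u(1-u)}\qquad(u_-<u<u_+).$$

Define $D(\kappa,\gamma)$ from $D_n$ and (5.1) by replacing $q/n$, $N/n$ and $g_n(\kappa,\gamma)$ with $d$, $1-c$ and $\int\log(\kappa+\gamma x)\,\nu(dx)$. Here $n^{-1}\log|\mathbf H|=g_n(\kappa,1)$. For $0\le u\le\min\operatorname{supp}\nu$, put

$$D^*(u)=\sup\{D(\kappa,\gamma):0\le\gamma\le1,\ \kappa+\gamma u>0\}.$$

When $c+d<1$, put also

$$F(u)=\int_u^{u_-}\frac{\sqrt{(u_--x)(u_+-x)}}{x(1-x)}\,dx\qquad(0<u<u_-).$$

**Theorem 5.1.** *Assume (1.3) and $p/n\to c\in(0,1)$. Both $R_n^*$ and $R_n(\hat j_R)$ have exponent*

$$E_c(d,\delta)=\begin{cases}\displaystyle\inf_{0<u<u_-}\{F(u)+D^*(u)\},&c+d<1,\\[2mm] D^*(0),&c+d\ge1.\end{cases}$$

*This exponent is positive. If $c+d>1$, it is at most $(1-c)\log(1+1/u_-)$, however large $\delta$ is.*

*Proof.* Let $\rho_{n,j}=\mathbb E\exp(-nD_n^*/2)$, computed with $\mathcal R[\mathbf Z_j]$ uniformly distributed. We bound the risks above and below by these quantities and then evaluate them.

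*Step 1: the upper bound.* Let $j\ge j_0$ and condition on $\mathbf Z_j$. By scale invariance we may take $\sigma_j=1$. Put

$$\Lambda=\left\{\frac{\gamma+(1-\gamma)a}{\gamma+(1-\gamma)T}\right\}^{N/2}.$$

For $\boldsymbol\omega$ uniform on the unit sphere, polar integration gives $\mathbb E(\boldsymbol\omega'\mathbf G\boldsymbol\omega)^{-N/2}=|\mathbf G|^{-1/2}$. Hence $\mathbb E_0\Lambda=e^{-nD_n^*/2}$, where $\mathbb E_0$ refers to $\boldsymbol\theta=\mathbf 0$. Since $\Lambda\ge1$ on $\{T\le a\}$, a false rejection has conditional probability at most $e^{-nD_n^*/2}$.

Now let $j=j_0\ge2$. The test and the law of $\mathbf Z_j$ are invariant under orthogonal maps preserving $\mathcal R[\mathbf A]$. The unconditional error is therefore unchanged if $\boldsymbol\theta$ is drawn uniformly from $\{\|\boldsymbol\theta\|^2=\lambda\}$, independently of $\mathbf Z_j$. Let $b(\lambda)$ be the resulting conditional probability of $\{T>a\}$. This event is a cone, so

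$$b(\lambda)=\mathbb E\int_{T>a}\Bigl(\frac\lambda{2\pi}\Bigr)^{N/2}e^{-\lambda\|\mathbf w-\mathbf M\boldsymbol\theta_1\|^2/2}\,d\mathbf w,$$

with $\boldsymbol\theta_1$ uniform on the unit sphere. Thus $\lambda^{-N/2}b(\lambda)$ is nonincreasing.

Define

$$S(\eta)=(2\pi)^{-q/2}\int\mathbb P_{\boldsymbol\theta}(T>a)e^{-\eta\|\boldsymbol\theta\|^2/2}d\boldsymbol\theta=\int_0^\infty\frac{b(s)s^{q/2-1}e^{-\eta s/2}}{2^{q/2}\Gamma(q/2)}\,ds.$$

At $\eta=\kappa$, integrate first over $\boldsymbol\theta$ and then over $\|\mathbf w\|$. Since $(a/T)^{N/2}\le\Lambda$ on $\{T>a\}$, equation (5.1) gives

$$S(\kappa)=|\mathbf H|^{-1/2}\,\mathbb E_0[T^{-N/2};T>a]\le e^{-n\kappa\delta/2}(en\delta/q)^{q/2}e^{-nD_n^*/2}.\tag{5.5}$$

On the other hand, restrict the integral over $s$ to $W=[(1-1/n)\lambda,\lambda]$. The monotonicity above and Stirling's formula give

$$S(\eta)\ge\frac{b(\lambda)}{Cn}(e\lambda/q)^{q/2}\min_{s\in W}e^{-\eta s/2}.\tag{5.6}$$

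We claim that

$$b(\lambda)\le Cn\,e^{-nD_n^*/2}\qquad\text{for all }\lambda\ge n\delta.\tag{5.7}$$

If $\kappa\le0$, this follows from (5.5) and (5.6) with $\eta=\kappa$.

Suppose that $\kappa>0$. For $\eta>0$, the number $\eta^{q/2}S(\eta)$ is the probability of $\{T>a\}$ under $\mathbf w\sim N_N(\mathbf 0,\mathbf I+\mathbf M\mathbf M'/\eta)$. Let $l_1,\dots,l_N$ be the eigenvalues of $\mathbf M\mathbf M'$ and put $l_0=\kappa(1-a)/a>0$. With independent standard normal $z_i$, this probability is

$$\mathbb P\left\{\sum_{i=1}^N\Bigl(\frac\kappa{\kappa+l_i}-a\Bigr)\frac{\eta+l_i}{\eta+l_0}\,z_i^2>0\right\}.$$

Each coefficient is nondecreasing in $\eta$, because its first factor and the derivative of its second factor both have the sign of $l_0-l_i$. Taking $\eta=\kappa n\delta/\lambda\le\kappa$, we obtain $S(\eta)\le\{\lambda/(n\delta)\}^{q/2}S(\kappa)$. Now (5.5) and (5.6) again give (5.7).

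A union bound over the steps $j\ge j_0$ yields

$$R_n(\hat j_R)\le Cn\max_j\rho_{n,j}.\tag{5.8}$$

*Step 2: the lower bound.* Take $j=2$ and fix a small $\epsilon>0$. Let $\mathbf Z_2$ and $\mathbf y_1$ be standard normal, with $\mathbf y_1$ independent of all other columns. Consider two kinds of hypothesis:

- $\boldsymbol\theta=\mathbf 0$, with $\sigma_2^2$ in a fixed finite grid that comes within $\epsilon$ of every possible value of $1/a$;
- $\sigma_2=1$, with $\boldsymbol\theta$ uniform on $\{\|\boldsymbol\theta\|^2=n\delta\}$.

Under each hypothesis give $\boldsymbol\beta_2$ an independent $N(\mathbf 0,\zeta\mathbf I)$ prior. The vector $(\mathbf Z_2'\mathbf Z_2)^{-1}\mathbf Z_2'\mathbf y_2$ is $\boldsymbol\beta_2$ plus a shift independent of $\boldsymbol\beta_2$. As $\zeta\to\infty$ with $n$ fixed, removing the shift changes the joint law of this vector and $(\mathbf Z_2,\mathbf w)$ by $o(1)$ in total variation. It therefore suffices to bound the sum of the errors of an arbitrary randomized test $\phi(\mathbf Z_2,\mathbf w)$ under these finitely many hypotheses.

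Condition on $\mathbf Z_2$ and introduce the law $\tilde{\mathbb P}$ under which

$$\mathbf w\sim N_N(\mathbf 0,v\mathbf G^{-1}),\qquad\boldsymbol\theta\mid\mathbf w\sim N_q(\mathbf H^{-1}\mathbf M'\mathbf w,\mathbf H^{-1}).$$

By (5.3), the nonnegative forms $\|\mathbf w\|^2$, $\mathbf w'(\mathbf I-\mathbf K)\mathbf w$ and $\|\boldsymbol\theta\|^2$ have means $N/a$, $N/a-N$ and $n\delta$. Let $\mathcal B$ be the event that each is within $\epsilon n$ of its mean.

We first show that $\tilde{\mathbb P}(\mathcal B)\ge c_\epsilon>0$, uniformly in $n$ and $\mathbf Z_2$. In singular value coordinates for $\mathbf M$, the pairs $(w_i,\theta_i)$ are independent and centred normal, with a missing coordinate read as zero. Let $s_i$ be the total expected contribution of pair $i$ to the three forms. Then $\sum s_i\le Cn$.

The pairs with $s_i\le\epsilon^3n$ contribute variance at most $2C\epsilon^3n^2$ to each form. By Chebyshev's inequality, their three sums are all within $\epsilon n/2$ of their means with probability at least $1/2$. There are at most $C/\epsilon^3$ other pairs. For each of these, require the squares of its standardized nonzero coordinates to be within $\epsilon/(2C)$ of $1$. The probability of this is positive and continuous in the correlation on $[-1,1]$, hence bounded below. Independence now gives $\tilde{\mathbb P}(\mathcal B)\ge c_\epsilon$.

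Let $\tilde f$ denote densities under $\tilde{\mathbb P}$, and let $\varphi_\sigma$ be the $N_N(\mathbf 0,\sigma^2\mathbf I)$ density. On $\mathcal B$, both $\mathbf w'\mathbf G\mathbf w/v$ and $\mathbf w'\mathbf K\mathbf w$ equal $N+O(\epsilon n)$. By (5.2),

$$\tilde f(\mathbf w)=e^{nD_n^*/2+O(\epsilon n)}\Bigl(\frac a{2\pi e}\Bigr)^{N/2}=e^{nD_n^*/2+O(\epsilon n)}\varphi_\sigma(\mathbf w),\tag{5.9}$$

where $\sigma^2$ is the grid point nearest to $1/a$. Also,

$$\tilde f(\boldsymbol\theta\mid\mathbf w)=(2\pi)^{-q/2}|\mathbf H|^{1/2}\exp\bigl[-\tfrac12\{\|\mathbf w-\mathbf M\boldsymbol\theta\|^2+\kappa\|\boldsymbol\theta\|^2-\mathbf w'\mathbf K\mathbf w\}\bigr].$$

Multiplying and using (5.1), we find on $\mathcal B$ that

$$\tilde f(\mathbf w,\boldsymbol\theta)=e^{nD_n^*/2+O(\epsilon n)}(2\pi en\delta/q)^{-q/2}\varphi_1(\mathbf w-\mathbf M\boldsymbol\theta).\tag{5.10}$$

On $\mathcal B$ we may make two replacements, each at the cost of a factor $e^{O(\epsilon n)}$. We replace $(2\pi en\delta/q)^{-q/2}$ by the $N_q(\mathbf 0,(n\delta/q)\mathbf I)$ density at $\boldsymbol\theta$. Inside $\varphi_1$, we replace $\boldsymbol\theta$ by $\sqrt{n\delta}\,\boldsymbol\theta/\|\boldsymbol\theta\|$. The product of these two densities is a joint density under which $\mathbf w$ has exactly its law under the second hypothesis.

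By (5.9) and (5.10), the conditional errors of $\phi$ sum to at least

$$e^{-nD_n^*/2-C\epsilon n}\{\tilde{\mathbb E}[\phi;\mathcal B]+\tilde{\mathbb E}[1-\phi;\mathcal B]\}\ge c_\epsilon e^{-nD_n^*/2-C\epsilon n}.$$

Averaging over $\mathbf Z_2$ and dividing by the number of hypotheses, we obtain

$$R_n^*\ge c_\epsilon'e^{-C\epsilon n}\rho_{n,2},\qquad c'_\epsilon>0.\tag{5.11}$$

*Step 3: evaluation of $\rho_{n,j}$.* Let $\nu_n$ put mass $1/n$ at each $\ell_i$. The $\ell_i$ other than $0$ and $1$ form a real Jacobi ensemble. We use two known facts about it; see [16], [9, Theorem 1.2] and [8, (1.5) and (3.23)].

- For each weak neighbourhood $\mathcal U$ of $\nu$, $\mathbb P(\nu_n\notin\mathcal U)$ has exponent $\infty$.
- If $c+d<1$, then $\mathbb P(\ell_q\le u)$ has exponent $F(u)$ for $0<u<u_-$.

Sequences of dimensions that are only asymptotically proportional reduce to proportional ones by interlacing and monotonicity.

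We show that $\nu_n\to\nu$ and $\ell_q\to u$ imply $D_n^*\to D^*(u)$. First, $D_n\to D$ uniformly on compact subsets of $\{0\le\gamma\le1,\ \kappa+\gamma u>0\}$. Hence $\liminf D_n^*\ge D^*(u)$.

For the reverse inequality, (5.3) gives $\operatorname{tr}\mathbf H^{-1}\le n\delta$ at a maximizer $(\kappa,\gamma)$. By concavity, $g_n(\kappa+\epsilon,1)\le g_n(\kappa,1)+\epsilon\delta$. Also $a(\kappa+\epsilon)^N\le e^{n\epsilon\delta}a(\kappa)^N$. Therefore

$$D_n(\kappa+\epsilon,\gamma)\ge D_n^*-2\epsilon\delta.$$

The points $(\kappa+\epsilon,\gamma)$ eventually lie in one of the compact subsets above, so $\limsup D_n^*\le D^*(u)+2\epsilon\delta$.

If $c+d\ge1$, then $0\in\operatorname{supp}\nu$, and $\nu_n\to\nu$ forces $\ell_q\to0$. By the first fact, $\rho_{n,j}$ has exponent $D^*(0)$.

Let $c+d<1$ and $0<u<u_-$. The function $D^*$ is nondecreasing. By a subsequence argument, outside an event of exponent $\infty$,

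$$\ell_q\le u\ \Rightarrow\ D_n^*\le D^*(u)+\epsilon,\qquad\ell_q\ge u\ \Rightarrow\ D_n^*\ge D^*(u)-\epsilon.$$

The first implication shows that $\rho_{n,j}$ has exponent at most $F(u)+D^*(u)$. For the converse, note that $F(0+)=\infty$. Choose $u_1<\dots<u_L<u_-$ with

$$F(u_1)>E_c(d,\delta),\qquad F(u_i)-F(u_{i+1})\le\epsilon,\qquad F(u_L)\le\epsilon.$$

Split the expectation according to the position of $\ell_q$ among these points. The second implication and $D_n^*>0$ give exponent at least $E_c(d,\delta)-2\epsilon$. Together with (5.8) and (5.11), this proves the formula.

*Step 4: the remaining assertions.* The limiting spectrum of $\mathbf M\mathbf M'$ is nondegenerate. The convexity argument of Lemma 5.1 therefore gives $E_c(d,\delta)\ge D(d/\delta,1/2)>0$.

Let $c+d>1$, so that $\kappa>0$ and $\nu$ has mass $1-c$ on $[u_-,1]$ and the rest at $0$. If $\gamma\le\kappa$, the limiting form of (5.4) gives $D\le(1-c)\log2$. If $\gamma>\kappa$, dropping $(1-\gamma)a$ gives

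$$D\le\int_{x>0}\log\frac{\kappa/\gamma+x}{\kappa+x}\,\nu(dx)\le(1-c)\log(1+1/u_-).$$

Since $u_-\le1$, the last bound covers both cases. □

## 6 Numerical illustration

Table 1 evaluates (3.1) and (4.2) for the settings simulated in [6]: $p=k=5$, $d=0.1$ or $0.2$, and $\log(1+\delta)=0.440$ or $0.614$. The entries are worst-case exponents at these signal strengths. They are not exponents at the particular parameters simulated there.

**Table 1.** The optimal exponent and the bound for all criteria (4.1)

| $d$ | $\log(1+\delta)$ | $x_*$ | $E(d,\delta)$ | Bound (4.2) |
|---|---|---|---|---|
| 0.1 | 0.440 | 0.244 | 0.068 | 0.033 |
| 0.2 | 0.440 | 0.338 | 0.047 | 0.018 |
| 0.1 | 0.614 | 0.295 | 0.112 | 0.056 |
| 0.2 | 0.614 | 0.387 | 0.081 | 0.033 |

In each row the optimal exponent is at least twice that of any criterion (4.1), however its penalties are tuned. As $\delta\to0$, the factor becomes at least $9$ by (4.3). The critical values in Theorem 4.2 are $\bar\delta(0.1)\approx3.81$ and $\bar\delta(0.2)\approx5.00$.

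## 7 Concluding remarks

Under (1.3) with $p$ fixed, the consistency theorems of [6] can be improved to a worst-case error probability of $\exp\{-nE(d,\delta)/2+o(n)\}$, and no further. This holds for every $d\in(0,1)$ and every $\delta>0$. With three or more candidates, no choice of the penalties in (4.1) achieves it. Theorem 5.1 gives the corresponding limit in the high-dimensional framework proposed in [6].

All the results assume normal errors and determine the risk only up to a factor $e^{o(n)}$. The ridge rule is tuned to $\delta$. We have not determined whether, for $c>0$, one rule can be optimal for all signal strengths in the sense of Theorem 3.1(ii).
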